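\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{Rest}[thm]{Restriction}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Laguerre cells for norm costs]{Laguerre Cells for Norm Costs:\\
star-shapedness and the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dieci and Omarov proved that, when the cost is a norm, the Laguerre cells of
semi-discrete optimal transport are star-shaped about their target points.
We prove their theorem in full by rearranging one triangle inequality, and we
show that the theorem in turn implies the triangle inequality. The proof is
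simpler than the original, but it only matches the simplest known argument,
which appears in work of Eppstein. We do simplify the known proofs of the
strict form of the theorem, which is the form needed in computations. The same
inequality shows that cell boundaries have measure zero and, for smooth norms
and feasible weights, that the interfaces between cells lie on smooth
hypersurfaces.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the main theorem of Dieci and Omarov
\cite[Theorem 2.12]{DO}: for a cost given by a norm on $\R^n$, every Laguerre
cell is star-shaped with respect to its target point. We have three aims:
(i) to prove the theorem with no auxiliary result, (ii) to see whether the one
inequality in that proof can be dispensed with, and (iii) to obtain from the
same inequality the finer properties of the cells that are used in \cite{DO}.

In a semi-discrete transport problem, a density on a domain $\Omega$ is sent to
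finitely many points. Under suitable conditions on the cost, the optimal map is
constant on the cells of an additively weighted Voronoi diagram, or Laguerre
tessellation; see \cite{GKPR,HS}. The Newton method of \cite{DO} integrates
over each cell in polar coordinates centered at the target point. For this,
the cell must be star-shaped. To trace its boundary, one also needs each ray to
meet the boundary just once, and transversally.

Star-shapedness has a long history. It is classical for the weighted Euclidean
distance \cite{AB,Sharir} and for unweighted convex distance functions
\cite{CD}, and it has recently been proved for weighted Funk metrics
\cite[Lemma 11]{AGMS}. The proof in \cite{DO} treats the target point through
three preliminary lemmas, and the open segment by contradiction. The simplest
proof we know is that of Eppstein \cite[Lemma 2]{Epp}: as a point moves straight
toward a site, its distance to that site drops by the length traveled, and no
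other distance can drop by more. He states this for strictly convex norms in
the plane, but the argument needs neither restriction. The same principle
underlies the transport rays of Monge's problem \cite[Chapter 3]{Sant}.

Our results compare with these as follows.
\begin{itemize}
\item[(i)] The proof of Theorem \ref{Star} has no lemmas, cases, or
contradiction. However, it is the argument just described, written as one
inequality. \emph{For the theorem exactly as stated in \cite{DO}, we have not
found a proof strictly simpler than Eppstein's.}
\item[(ii)] Theorem \ref{Converse} indicates why little room is left. The case
of two points and zero weights is already equivalent to the triangle
inequality.
\item[(iii)] The gain is in the strict form, Theorem \ref{Strict}. Its planar
version \cite[Lemma 6]{Epp} is proved from two earlier lemmas by examining three
possible positions of a competing site. Here one short computation covers all
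positions, in every dimension. That computation also gives Theorem
\ref{Smooth}, which replaces the Appendix of \cite{DO} and extends its gradient
bound from even $p$ to all positive combinations of $p$-norms, $1<p<\infty$.
\end{itemize}

Section \ref{SecStar} contains the main theorem and its converse. Section
\ref{SecStrict} treats the strict form, and Section \ref{SecSmooth} the
boundaries of the cells. Results of \cite{DO} are numbered as in the arXiv
version, and none of them is used in our proofs.

\section{Theoretical Results}

We begin with the hypotheses of \cite{DO}.

\begin{ass}[Cost function]\label{Cost}
The function $c:\R^n\times\R^n\to[0,\infty)$ is a metric, and for all
$x,y,z\in\R^n$ and $t\in\R$,
\begin{equation}\label{HomShift}
c(tx,ty)=|t|\,c(x,y),\qquad c(x+z,y+z)=c(x,y).
\end{equation}
\end{ass}

\begin{rem}\label{Norm}
Put $\|v\|=c(v,0)$. By \eqref{HomShift}, $c(x,y)=\|x-y\|$ and
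$\|tv\|=|t|\,\|v\|$. The triangle inequality for $c$ then reads
$\|a+b\|\le\|a\|+\|b\|$. Thus $\|\cdot\|$ is a norm, which need not be smooth
or strictly convex.
\end{rem}

\subsection{Star-Shaped Cells}\label{SecStar}

\begin{defn}[Laguerre cells]
Let $y_1,\dots,y_N\in\R^n$ be distinct, with $N\ge2$, and let $w\in\R^N$. Write
$$F_{ij}(x)=c(x,y_i)-c(x,y_j),\qquad w_{ij}=w_i-w_j .$$
The Laguerre cell of the target point $y_i$ is
$$L(y_i)=\{x\in\R^n \mid F_{ij}(x)\le w_{ij}\ \text{ for all } j\ne i\}.$$
If $\Omega$ is a compact convex set with the target points in its interior, we
put $A(y_i)=L(y_i)\cap\Omega$.
\end{defn}

\begin{thm}[Star-shapedness; {\cite[Theorem 2.12]{DO}}]\label{Star}
Under Assumption \ref{Cost}, if $x\in L(y_i)$ and $0\le t\le1$, then
$y_i+t(x-y_i)\in L(y_i)$.
\end{thm}

\begin{proof}
Translate so that $y_i=0$. For each $j\ne i$, the triangle inequality gives
\begin{equation}\label{Key}
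\|x-y_j\|\le(1-t)\|x\|+\|tx-y_j\|,
\qquad\text{that is,}\qquad F_{ij}(tx)\le F_{ij}(x).
\end{equation}
Hence $F_{ij}(tx)\le w_{ij}$.
\end{proof}

Note that \eqref{Key} holds for every $x\in\R^n$. The value $t=0$ is included,
so a nonempty cell contains its target point.

\begin{cor}
Under Assumption \ref{Cost}, the segment from $y_i$ to any $x\in A(y_i)$ lies
in $A(y_i)$.
\end{cor}

\begin{proof}
It lies in $L(y_i)$ by Theorem \ref{Star}, and in $\Omega$ by convexity.
\end{proof}

The proof of Theorem \ref{Star} uses the triangle inequality once. Given the
other axioms, no weaker condition on the cost would suffice.

\begin{thm}[Converse]\label{Converse}
Let $c:\R^n\times\R^n\to[0,\infty)$ satisfy \eqref{HomShift}, with $c(x,y)>0$
for $x\ne y$. Suppose that, for every $y\neq0$, the cell
$$V_y=\{x\in\R^n\mid c(x,0)\le c(x,y)\}$$
is star-shaped with respect to $0$. Then $c$ satisfies the triangle inequality.
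\end{thm}

\begin{proof}
Write $\|v\|=c(v,0)$ as in Remark \ref{Norm}, and suppose that
$\|a+b\|>\|a\|+\|b\|$. Then $a\neq0$. Put
$$t=1-\frac{\|a\|}{\|a+b\|}\in(0,1),\qquad x=\frac{a}{1-t},\qquad y=tx-b .$$
Since $x-y=a+b$, we have
$$\|x\|=\|a+b\|=\|x-y\|,\qquad \|tx\|=\|a+b\|-\|a\|>\|b\|=\|tx-y\| .$$
So $y\ne0$, $x\in V_y$ and $tx\notin V_y$, contrary to the hypothesis.
\end{proof}

\begin{rem}
Theorem \ref{Converse} is elementary and may be folklore. It concerns the
hypotheses of Theorem \ref{Star}, and is not a formal lower bound on the length
of a proof.
\end{rem}

\subsection{Strict star-shapedness: when does equality hold?}\label{SecStrict}

The remaining results come from the case of equality in \eqref{Key}. From now
on, $n\ge2$ and the cost is restricted as follows.

\begin{Rest}[Strictly convex cost]\label{SC}
The cost satisfies Assumption \ref{Cost}, and $\|a+b\|=\|a\|+\|b\|$ holds only
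when $a$ and $b$ are nonnegative multiples of a common unit vector.
\end{Rest}

\begin{rem}
This covers the costs used for computation in \cite{DO}, namely
$$c(x,y)=\sum_{l=1}^m\alpha_l\|x-y\|_{p_l},\qquad \alpha_l>0,\quad 1<p_l<\infty .$$
Indeed, equality for the sum forces equality in Minkowski's inequality for each
$p_l$, and for $1<p_l<\infty$ that happens only in the stated case. These norms
are also $\mathcal C^1$ away from the origin, since $s\mapsto|s|^p$ is
$\mathcal C^1$ for $p>1$.
\end{rem}

\begin{lem}[Equality case]\label{Equality}
Under Restriction \ref{SC}, let $y_i=0$, $j\ne i$, $x\in\R^n$ and $0\le t<1$.
If $F_{ij}(tx)=F_{ij}(x)$, then $|F_{ij}(x)|=\|y_j\|$ and $x\in\R y_j$.
\end{lem}

\begin{proof}
Equality in \eqref{Key} makes $(1-t)x$ and $tx-y_j$ nonnegative multiples of a
unit vector $u$. As $t<1$, we may write $x=\alpha u$ and $tx-y_j=\beta u$ with
$\alpha,\beta\ge0$. Then
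$$y_j=(t\alpha-\beta)u=F_{ij}(tx)\,u=F_{ij}(x)\,u .$$
Both claims follow, because $y_j\neq0$.
\end{proof}

\begin{thm}[Strict star-shapedness]\label{Strict}
Under Restriction \ref{SC}, fix $i$ and assume the feasibility condition
\begin{equation}\label{Feas}
|w_{ij}|<c(y_i,y_j)\qquad\text{for all } j\ne i .
\end{equation}
Let $x\in L(y_i)$, $0\le t<1$ and $z=y_i+t(x-y_i)$. Then $F_{ij}(z)<w_{ij}$ for
all $j\ne i$. In particular, $z$ is interior to $L(y_i)$ and lies in no other
cell.
\end{thm}

\begin{proof}
Take $y_i=0$. By \eqref{Key}, $F_{ij}(tx)\le F_{ij}(x)\le w_{ij}$. By Lemma
\ref{Equality}, equality in both places would give $|w_{ij}|=\|y_j\|$, which
\eqref{Feas} excludes. The last assertion holds because the finitely many
$F_{ij}$ are continuous, and $F_{ij}\ge w_{ij}$ on $L(y_j)$.
\end{proof}

\begin{cor}\label{Radial}
Under the hypotheses of Theorem \ref{Strict}, the segment $[y_i,x)$ is interior
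to $A(y_i)$ for every $x\in A(y_i)$. Each ray from $y_i$ meets
$\partial A(y_i)$ exactly once.
\end{cor}

\begin{proof}
Take $y_i=0$ and an open ball $B\subset\Omega$ centered at $0$. For $0\le t<1$,
the neighborhood $tx+(1-t)B$ of $tx$ lies in $\Omega$. With Theorem
\ref{Strict}, this proves the first claim, so a ray carries at most one boundary
point. It carries at least one, because $A(y_i)$ is compact and
$F_{ij}(0)=-\|y_j\|<w_{ij}$ puts $0$ in its interior.
\end{proof}

\begin{exm}\label{Counter}
Neither hypothesis of Theorem \ref{Strict} can be omitted. Let $y_1=(0,0)$ and
$y_2=(1,0)$.
\begin{itemize}
\item \emph{Without feasibility.} For the $2$-norm and $w_{12}=-1$, the cell
$L(y_1)$ is the half-line $\{(-s,0)\mid s\ge0\}$, whose interior is empty.
\item \emph{Without strict convexity.} For the $\infty$-norm and $w=0$, every
point $(0,s)$ with $s\ge1$ belongs to both cells.
\end{itemize}
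\end{exm}

\begin{rem}
The first claim of Corollary \ref{Radial} corresponds to
\cite[Corollary 2.30]{DO}, where it is deduced from smoothness of the boundary.
That statement omits feasibility, and Example \ref{Counter} shows that some such
condition is needed. The idea of using the strict triangle inequality here is
already in \cite[Lemma 6]{Epp}, which treats the plane and assumes only that
$y_i$ lies in no other cell. For $w=0$ and any dimension, a proof by nested
balls is in \cite[Lemma 2.3]{ST}.
\end{rem}

\subsection{Boundary Results}\label{SecSmooth}

By continuity, $\partial L(y_i)$ lies in the union over $j\neq i$ of the level
sets
$$M_{ij}=\{x\in\R^n\mid F_{ij}(x)=w_{ij}\}.$$
Moreover, $L(y_i)\cap L(y_j)\subset M_{ij}$. The next result needs neither
feasibility nor differentiability.

\begin{cor}[Null boundaries]\label{Null}
Under Restriction \ref{SC}, $M_{ij}$ has Lebesgue measure zero for every $w$ and
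every $j\ne i$.
\end{cor}

\begin{proof}
Take $y_i=0$. By Lemma \ref{Equality}, a ray from $0$ that is not contained in
$\R y_j$ meets the closed set $M_{ij}$ at most once. Since $n\ge2$, this
accounts for almost every direction. Now integrate in polar coordinates.
\end{proof}

\begin{thm}[Transversality]\label{Smooth}
Assume Restriction \ref{SC} and \eqref{Feas}, and let the norm be
$\mathcal C^k$, $k\ge1$, away from the origin. Then, for $j\neq i$,
\begin{equation}\label{Trans}
(x-y_i)\cdot\nabla F_{ij}(x)>0\qquad\text{for all } x\in M_{ij}.
\end{equation}
Consequently $M_{ij}$ is a $\mathcal C^k$ hypersurface, and there is
$\varepsilon>0$ such that
$$\|\nabla_xc(x,y_i)-\nabla_xc(x,y_j)\|_2\ge\varepsilon
\qquad\text{for all } x\in M_{ij}\cap\Omega .$$
\end{thm}

\begin{proof}
Take $y_i=0$. At $0$ and at $y_j$ we have $|F_{ij}|=\|y_j\|>|w_{ij}|$. So
$M_{ij}$ avoids both points, and $F_{ij}$ is $\mathcal C^k$ near $M_{ij}$. For
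$x\in M_{ij}$, the function
$$\varphi(s)=F_{ij}(sx)=s\|x\|-\|sx-y_j\|,\qquad s\ge0,$$
is concave. Therefore
$$x\cdot\nabla F_{ij}(x)=\varphi'(1)\ge\varphi(2)-\varphi(1)>0 .$$
The last inequality follows from \eqref{Key} and Lemma \ref{Equality}, applied
to the point $2x$ with $t=1/2$, because $|\varphi(1)|=|w_{ij}|<\|y_j\|$. This
proves \eqref{Trans}. The implicit function theorem shows that $M_{ij}$ is a
$\mathcal C^k$ hypersurface. Finally, $\nabla F_{ij}$ is continuous and nonzero
on the compact set $M_{ij}\cap\Omega$, which gives $\varepsilon$.
\end{proof}

\begin{rem}
For a single $p$-norm, Corollary \ref{Null} is stated by Walsh
\cite[Corollary 3.3]{Walsh}; see also \cite[Lemma 2.27]{DO}. In
\cite[Lemma 2.22]{DO}, $w_{ij}$ is assumed to be a regular value of $F_{ij}$.
This assumption and the bound by $\varepsilon$ are verified there for even $p$,
in coordinates \cite[Claim 6.1 and Lemma 6.2]{DO}. Theorem \ref{Smooth} gives
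both for every positive combination of $p$-norms, $1<p<\infty$. In addition,
\eqref{Trans} shows that the radial derivative, by which the tangent predictor
of \cite{DO} divides, does not vanish on $M_{ij}$.
\end{rem}

\section{Conclusions}

For a positive, homogeneous and shift-invariant cost, star-shapedness of the
Laguerre cells is equivalent to the triangle inequality. This gives a one-line
proof of the theorem of Dieci and Omarov, on a par with the simplest earlier
argument. The further simplification comes from the case of equality in that
line. It yields strict star-shapedness, null boundaries and transversality, with
no analysis of the positions of the sites and no formula for the derivatives of
a $p$-norm.

\begin{thebibliography}{99}

\bibitem{AGMS}
A.~Acharya, A.~H.~Gezalyan, D.~M.~Mount and D.~Sivakumar,
\emph{On Voronoi diagrams in the Funk conical geometry},
arXiv:2602.18980, 2026.

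\bibitem{AB}
P.~F.~Ash and E.~D.~Bolker,
\emph{Generalized Dirichlet tessellations},
Geom. Dedicata 20 (1986), 209--243.

\bibitem{CD}
L.~P.~Chew and R.~L.~Drysdale,
\emph{Voronoi diagrams based on convex distance functions},
Proc. 1st Symposium on Computational Geometry, 1985, 235--244.

\bibitem{DO}
L.~Dieci and D.~Omarov,
\emph{Solving semi-discrete optimal transport problems: star shapedeness and
Newton's method}, arXiv:2310.07489, 2023.

\bibitem{Epp}
D.~Eppstein,
\emph{Non-Euclidean Erd\H{o}s--Anning theorems},
J. Comput. Geom. 17(2) (2026), 46--76. Lemmas are numbered as in
arXiv:2401.06328.

\bibitem{GKPR}
D.~Gei\ss, R.~Klein, R.~Penninger and G.~Rote,
\emph{Optimally solving a transportation problem using Voronoi diagrams},
arXiv:1206.3057, 2012.

\bibitem{HS}
V.~Hartmann and D.~Schuhmacher,
\emph{Semi-discrete optimal transport -- the case $p=1$},
arXiv:1706.07650, 2017.

\bibitem{Sant}
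F.~Santambrogio,
\emph{Optimal Transport for Applied Mathematicians},
Birkh\"auser, 2015.

\bibitem{Sharir}
M.~Sharir,
\emph{Intersection and closest-pair problems for a set of planar discs},
SIAM J. Comput. 14 (1985), 448--468.

\bibitem{ST}
A.~Shelley and D.~Tartakovsky,
\emph{Union of translates of a convex body},
arXiv:2610.25841, 2026.

\bibitem{Walsh}
J.~D.~Walsh III,
\emph{Uniqueness of optimal solutions for semi-discrete transport with $p$-norm
cost functions}, arXiv:1705.09383, 2017.

\end{thebibliography}

\end{document}
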